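# Movement to a prescribed topology is as hard as convex quadratic feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract** In the problem TopolMax, $m$ robots in the plane must move so that prescribed pairs end within unit distance, and the longest move is to be minimized. This is a convex program of a very restricted form, and it has an FPTAS. We ask how much of convex programming it can express. We prove that deciding exactly whether its optimum is at most a given threshold is polynomial-time equivalent to deciding whether an arbitrary system of rational convex quadratic inequalities has a real solution. The same decision problem is PosSLP-hard. Both results hold even when the initial coordinates and the threshold are integers of absolute value $O(m)$. The main tool is an arrangement of taut strings that produces a doubly exponentially small positive number exactly.

**Keywords** Movement minimization · Unit disk graphs · Convex quadratic programming · PosSLP

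## 1 Introduction

Suppose that a team of robots is told which pairs of its members must be able to talk to each other. A link works when its ends are at most one unit apart. All robots travel at the same speed, and we want to know whether they can establish the links before a deadline. The corresponding optimization problem was introduced by Anari et al. (2016).

**Definition 1** An instance of TopolMax consists of points $p_1,\dots,p_m\in\mathbb Q^2$ and a set $E$ of pairs of indices. A *solution* is a list $q_1,\dots,q_m\in\mathbb R^2$ with $|q_u-q_v|\le1$ for all $\{u,v\}\in E$. Its cost is $\max_v|q_v-p_v|$, and $OPT$ is the least cost. In *exact* TopolMax we are also given a rational $s\ge0$ and must decide whether $OPT\le s$.

After squaring, all these conditions become convex quadratic inequalities. So exact TopolMax is a special case of the following problem.

**Definition 2** In ConvQuad we are given convex polynomials $f_1,\dots,f_r\in\mathbb Q[x_1,\dots,x_n]$ of degree at most two. We must decide whether some $x\in\mathbb R^n$ satisfies $f_j(x)\le0$ for all $j$.

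The special case looks much weaker. A constraint involves at most two points, all links have the same length, and a link can pull but never push. Our question is whether these restrictions make the problem any easier. We show that they do not. We also compare the problem with the standard benchmark for exact numerical computation.

**Definition 3** In PosSLP we are given a straight-line program that starts from $1$ and uses $+$, $-$ and $\times$. We must decide whether the integer it computes is positive.

All reductions in this paper are polynomial-time many-one reductions in the Turing model.

### 1.1 Other works

Movement problems were introduced by Demaine et al. (2009), and Berman et al. (2011) gave a constant-factor approximation for the longest move needed to connect pebbles in a graph. Anari et al. (2016) used the ellipsoid method to obtain an FPTAS for TopolMax and for its total-movement version TopolSum. They conjectured that both problems are NP-hard. Lin and Ding (2026) solve TopolMax on trees as a second-order cone program inside a branch-and-bound search. The NP-hardness results for connectivity of Anari et al. (2016) and Hanaka et al. (2026) concern problems in which the final graph has to be chosen. We know of no earlier hardness result for TopolMax.

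With rigid bars in place of links, planar frameworks are universal (Kempe 1876; Kapovich and Millson 2002), and their realizability is complete for the existential theory of the reals (Schaefer 2013). Those results rely on nonconvex constraints. Systems with only upper bounds on distances occur in sensor localization (Doherty et al. 2001) and in rigidity theory. Our Lemma 3 is the simplest case of the energy argument for spider webs of Connelly (1982). A result in the same spirit as ours is that of Kyng and Zhang (2017), who show that the linear systems of two-dimensional trusses are as hard as general linear systems.

PosSLP was defined by Allender et al. (2009). The closest earlier hardness result is due to Tarasov and Vyalyi (2008), who reduce the comparison of arithmetic circuits to semidefinite feasibility, a more general problem than ConvQuad. Repeated squaring in convex programs goes back to an example of Khachiyan (see Pataki and Touzov 2024). We borrow from Miltzow and Schmiermann (2021) the idea of working at so small a scale that a curved constraint can be replaced by its Taylor polynomial. Their setting provides exact addition, which ours does not.

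### 1.2 Our results

In Sect. 2.1 we observe that links cannot confine a robot to a line segment. This rules out the exact simulation of linear constraints that is used for linkages.

In Sect. 2.2 we show that links can nevertheless iterate a certain nonlinear map exactly. This gives instances with $O(K^3)$ robots in which every optimal solution has a coordinate in $(0,2^{-2^K}]$ (Theorem 1).

In Sects. 3.1 and 3.2 we use these tiny numbers to prove that exact TopolMax and ConvQuad reduce to each other (Theorem 2). In Sect. 3.3 we prove that both are PosSLP-hard (Theorem 3).

All three theorems hold for *small* instances. By this we mean that the initial points are distinct, and that their coordinates and the threshold are integers of absolute value at most $5m$.

## 2 TopolMax and string systems

We identify the plane with $\mathbb C$ and write $\langle u,v\rangle=\operatorname{Re}(u\bar v)$.

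### 2.1 Basic properties

We start with the obstacle that the construction has to avoid.

**Lemma 1** *Fix an instance, a threshold $s$ and a robot $v$. Let $P$ be the set of positions of $v$ in solutions of cost at most $s$. The midpoint of any two distinct points of $P$ lies in the interior of $P$.*

*Proof* Take two such solutions $q,q'$ with $q_v\ne q'_v$, and let $U=\{u: q'_u-q_u=q'_v-q_v\}$. Consider the solution $(q+q')/2$. Since disks are strictly convex, every robot of $U$ moves less than $s$ in it, and every link with exactly one end in $U$ is shorter than $1$. So $U$ can be translated slightly in any direction. □

The following language is convenient for our constructions.

**Definition 4** A *string system* consists of nodes and strings. A string joins two nodes and has a positive integer length. Some nodes are *anchors* and have prescribed positions in $\mathbb Z[i]$. A *placement* puts the nodes in the plane so that the anchors are at their positions and the distance between the ends of each string is at most its length. A node is *pinned* at $X$ if every placement puts it at $X$.

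The *size* of a system is the sum of the number of nodes, the lengths of all strings, and the largest modulus of an anchor, rounded up.

**Lemma 2** *Given a string system of size $N$ with at least one anchor, we can construct in time polynomial in $N$ a small instance of exact TopolMax with at most $3N$ robots and the following properties. We have $OPT\ge s$, with equality if and only if the system has a placement. Every solution of cost $s$ restricts to a placement.*

*Proof* Identify anchors that have the same position. Replace each string of length $\ell$ by a path of $\ell$ links, discarding loops and repeated links. There are now at most $N$ nodes, and each becomes a robot. Let $s=3N$.

The robots that are not anchors start at distinct points of $\{1,\dots,N\}$, and we put isolated robots at the unused points of this set. An anchor with position $A$ starts at $A-s$ and is linked to a new robot that starts at $A+s+1$. This instance is small.

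The two robots associated with $A$ start $2s+1$ apart. Hence $OPT\ge s$, and in a solution of cost $s$ they end at $A$ and $A+1$. Such a solution therefore restricts to a placement.

Conversely, take a placement and space the subdivision nodes evenly. Collapse each component without an anchor to the origin. Every node is now within $2N$ of the origin, so the robots starting in $\{1,\dots,N\}$ need to move at most $3N$. The other robots move exactly $s$. □

**Lemma 3** *Suppose that $\sum_j t_j(X-A_j)=0$, where the $t_j$ are nonnegative and not all zero. Then $X$ is the only point $Y$ with $|Y-A_j|\le|X-A_j|$ for all $j$.*

*Proof* We have $\sum_j t_j|Y-A_j|^2=\sum_j t_j|X-A_j|^2+|Y-X|^2\sum_j t_j$. □

### 2.2 Pinning a tiny number

A chain of convex constraints $x_{k+1}\ge x_k^2$ bounds its last variable from below by a tiny number. We need the same bound from above. We obtain it from strings that remain taut because of an algebraic identity.

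For $0<|a|<1$ and $|z|=1$ put
$$w_a(z)=\frac{z+a}{1+\bar az}.$$
This number has modulus $1$, because $|1+\bar az|=|\bar z+\bar a|$.

**Lemma 4** *If $\operatorname{Re}(\bar az)\ge0$, then $w_a(z)$ is the unique point whose distances to the three centers*
$$0,\qquad z+a,\qquad \frac{1+a\bar z}{\bar a}$$
*are at most $1$, $|a|$ and $1/|a|$, respectively.*

*Proof* Let $w=w_a(z)$, so that $w+\bar azw=z+a$. This equation and its product with $\bar z/\bar a$ give
$$w-(z+a)=-\bar azw,\qquad w-\frac{1+a\bar z}{\bar a}=-\frac{\bar zw}{\bar a}.$$
So the three distances from $w$ are exactly $1$, $|a|$ and $1/|a|$. Moreover,
$$2\operatorname{Re}(\bar az)\,w+(-\bar azw)+|a|^2\Bigl(-\frac{\bar zw}{\bar a}\Bigr)=0,$$
and Lemma 3 applies. □

The points $0,a,z+a,w$ form the crossed parallelogram familiar from Kempe's linkages. The third center is what allows strings to replace bars.

From now on fix $a=(4+3i)/50$, so that $|a|=1/10$. Define a map of the unit circle to itself by
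$$F(z)=\kappa\,w_a(z)\,w_a(\bar z),\qquad \kappa=\frac{(1+\bar a)^2}{(1+a)^2}.$$

**Lemma 5** *The map $F$ has the following properties.*

1. *If $0<|z-1|\le1$, then $0<|F(z)-1|\le|z-1|^2$.*
2. *There are constants $c,\lambda\in\mathbb Q(i)$ with $0<|\lambda|<1/8$ such that $F(z)=c+\lambda\bigl(w_a(z)+w_a(\bar z)\bigr)$.*

*Proof* Let $e=|z-1|$ and $b=a/(1+a)^2$. Since $z+\bar z=2-e^2$,
$$F(z)=\kappa\,\frac{(1+a)^2-ae^2}{(1+\bar a)^2-\bar ae^2}=\frac{1-be^2}{1-\bar be^2},\qquad F(z)-1=\frac{(\bar b-b)e^2}{1-\bar be^2}.$$
We have $|b|\le1/10$, and $b$ is not real because $1/b=a+2+1/a$ is not real. This proves the first claim.

Let $W=w_a(z)$ and $W'=w_a(\bar z)$. Then $z(1-\bar aW)=W-a$ and $\bar z(1-\bar aW')=W'-a$. Multiplying these equations gives
$$(1-\bar a^2)WW'=1-a^2+(a-\bar a)(W+W').$$
The second claim follows with $\lambda=\kappa(a-\bar a)/(1-\bar a^2)$, whose modulus is at most $0.12/0.99<1/8$. □

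Put $z_0=(12+5i)/13$, $z_{k+1}=F(z_k)$ and $e_k=|z_k-1|$. Since $e_0<1/2$,
$$0<e_{k+1}\le e_k^2,\qquad e_k\le2^{-2^k}.\tag{1}$$
For $a'\in\{a,\bar a\}$ and $\zeta\in\{z_k,\bar z_k\}$ we have $\operatorname{Re}(\overline{a'}\zeta)\ge0.08-0.1e_k>0$. So Lemma 4 applies to all four numbers $w_{a'}(\zeta)$.

Pinning one point that depends on $z_{k+1}$ requires many points that depend on $z_k$, so a direct recursion would have exponential size. We avoid this by drawing these points from a small number of grids.

**Lemma 6** *For every $K\ge1$ we can construct, in time polynomial in $K$, a string system of size $O(K^3)$ that has exactly one placement. For each $k\le K$ it has nodes pinned at $-z_k$, at $-\bar z_k$ and at $e_k^2$.*

*Proof* Let $M$ be a positive integer constant, chosen below. Let $Q$ be the set of Gaussian integers whose real and imaginary parts lie in $[-M,M]$.

For $\gamma\in\mathbb Z[i]$, the *$(k,\gamma)$-frame* has one node for each $(\alpha,\beta)\in Q^2$, with intended position
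$$\gamma+\alpha z_k+\beta\bar z_k.$$
We regard $Q^2$ as a four-dimensional grid and join adjacent nodes by strings of length $1$. Their intended positions are exactly $1$ apart.

If the sixteen corners of a frame are pinned at their intended positions, then so are all its nodes. Indeed, a grid line consists of $2M$ unit strings, and the intended positions of its ends are $2M$ apart. So a line is pinned once its ends are, and we can use induction on the number of coordinates different from $\pm M$.

We now pin a corner of the $(k+1,\gamma)$-frame using frames of level $k$. Write the corner as $(M\alpha_0,M\beta_0)$ with $\alpha_0,\beta_0\in\{\pm1\pm i\}$, and put $z=z_k$. By Lemma 5 its intended position is
$$\gamma+Mc_0+M\alpha_0\lambda\bigl(w_a(z)+w_a(\bar z)\bigr)+M\beta_0\bar\lambda\bigl(w_{\bar a}(z)+w_{\bar a}(\bar z)\bigr),$$
where $c_0=\alpha_0c+\beta_0\bar c$. Splitting each of the four coefficients into its real and imaginary parts, we write this as
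$$\gamma+Mc_0+\sum_{j=1}^{h}M\nu_jW_j,\qquad h\le8.\tag{2}$$
Here each $W_j$ is one of the numbers $w_{a'}(\zeta)$, and each $\nu_j$ is a nonzero element of $\mathbb Q\cup i\mathbb Q$. Also
$$\sum_j|\nu_j|\le4\sqrt2\cdot\sqrt2\,|\lambda|<1.\tag{3}$$

Each of the three centers that Lemma 4 assigns to $W_j$ has the form $c'+c''z$ or $c'+c''\bar z$, with $c',c''\in\mathbb Q(i)$ and $|c''|\le1$. The numbers $c_0,\nu_j,c',c''$ range over a finite set that does not depend on $k$, $\gamma$ or $M$. Choose $M$ to be a multiple of $13$ for which all the numbers $Mc_0$, $M\nu_jc'$ and $M\nu_jc''$ are Gaussian integers and all the numbers $M|\nu_j|/10$ are integers.

Attach to the corner a ternary tree of depth $h$, with the corner as its root. The three children of a node of depth $j-1$ get their intended positions by replacing $W_j$, in their parent's expression, by its three centers. Join them to the parent by strings of lengths
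$$M|\nu_j|,\qquad M|\nu_j|/10,\qquad 10M|\nu_j|.$$
Up to a similarity, this is the configuration of Lemma 4. So the intended positions respect these strings, and the parent is pinned once its children are.

A leaf has intended position $\gamma'+\alpha'z+\beta'\bar z$ with $\alpha',\beta',\gamma'\in\mathbb Z[i]$. By (3) we have $|\alpha'|+|\beta'|\le M$. Also $|\gamma'-\gamma|\le G$ for an absolute constant $G$, which we take to be an integer. We identify the leaf with the node $(\alpha',\beta')$ of the $(k,\gamma')$-frame.

The system consists of all frames with $0\le k\le K$ and $|\gamma|\le G(K-k)+2$, with a tree at every corner of positive level. The corners of level $0$ have intended positions in $\mathbb Z[i]$, and we make them anchors. There are $O(K^3)$ frames, each contributing a bounded amount to the size, and the anchors have modulus $O(K)$.

The intended positions form a placement, and by induction on $k$ it is the only one. The points $-z_k$, $-\bar z_k$ and $e_k^2=2-z_k-\bar z_k$ occur in the frames with $\gamma=0$ and $\gamma=2$. □

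Lemmas 2 and 6, together with (1), give our first theorem.

**Theorem 1** *For every $K\ge1$ there is a small instance of TopolMax with $O(K^3)$ robots and an integer optimum in which every optimal solution has a coordinate in $(0,2^{-2^K}]$.*

In particular, writing any optimal solution of this instance as a list of fractions takes at least $2^K$ bits.

## 3 Hardness results

### 3.1 Gadgets for inequalities

Fix $K\ge1$ and start from the system of Lemma 6. Write $z_k=\cos\theta_k+i\sin\theta_k$ and $\tau_k=\frac34|\tan\theta_k|$. We have
$$\cos\theta_k\ge\frac{12}{13},\qquad \tan^2\theta_k=e_k^2\,\frac{1-e_k^2/4}{(1-e_k^2/2)^2},\qquad \frac34e_k\le\tau_k\le e_k.$$
Define
$$\tau=\tau_K,\qquad\rho=\tau_{K-1},\qquad\sigma=\frac94\tau^2,\qquad\omega=\frac{3e_K^2}{\sigma}.$$
By (1),
$$0<\rho\le2^{-2^{K-1}},\qquad0<\tau\le2\rho^2,\qquad\frac{27}{64}\,\omega=1+O(\tau^2).\tag{4}$$
All implied constants in this subsection are absolute.

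Every node that we add has a *rest point* in $\mathbb Z[i]$, and its *displacement* $d$ is its position minus its rest point. Different nodes may share a rest point, and strings may cross. The four *readings* of a node are the numbers $\langle g,d\rangle$ with $g\in\{\pm3,\pm4i\}$. Thus they are $\pm\xi$ and $\pm\eta$, where
$$\xi=3\operatorname{Re}d,\qquad\eta=4\operatorname{Im}d.$$
The weights $3$ and $4$ make the diagonal strings below have integer length.

Let $h$ be the vector from the rest point of $u$ to that of $v$. A string of length $|h|$ between these nodes says exactly that
$$\langle h,d_v-d_u\rangle+\tfrac12|d_v-d_u|^2\le0.\tag{5}$$
If $u$ is pinned, we may also measure $h$ from its actual position and take $d_u=0$.

We say that an inequality holds with *margin* $\mu$ if its right side exceeds its left side by at least $\mu$.

**Lemma 7** *Let $r$ be a reading of $u$ and $r'$ a reading of $v$, where both rest points have modulus at most $5$. We can attach to $u$ and $v$ a system of bounded size, called a wire, that forces $r'\le r$. Conversely, there is an absolute constant $C_0$ such that the new nodes can be placed whenever $|d_u|,|d_v|\le D$ and $r'\le r$ holds with margin $C_0D^2$.*

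*Proof* Let $r=\langle g,d_u\rangle$ and $r'=\langle g',d_v\rangle$. Choose an axis-parallel lattice path $P_0,\dots,P_k$ of bounded length from the rest point of $u$ to that of $v$. It should start in the direction of $g$, end in the direction of $g'$, and turn by a right angle at each of $P_1,\dots,P_{k-1}$. Let $g_j\in\{\pm3,\pm4i\}$ point along its $j$th segment.

Put a new node with rest point $P_j$ at each turn, and replace each segment by a string of the same length. Tie the node at the $j$th turn to an anchor at $P_j+g_j-g_{j+1}$ by a string of length $5$. Denote the displacements along the path by $d_0,\dots,d_k$. By (5), the sequence
$$r=\langle g_1,d_0\rangle,\ \langle g_1,d_1\rangle,\ \langle g_2,d_1\rangle,\ \langle g_2,d_2\rangle,\ \dots,\ \langle g_k,d_k\rangle=r'$$
is nonincreasing, with one string responsible for each step.

For the converse, note that the inner terms can be chosen freely, since $g_j$ and $g_{j+1}$ are perpendicular. Space them evenly between $r$ and $r'$. All terms then lie in $[-4D,4D]$, so $|d_j|\le2D$ for all $j$. By (5), a drop of $32D^2$ at each step satisfies every string. So it suffices that $C_0\ge32(2k-1)$. □

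A *lever of level $k$* is a node with rest point $0$, tied by a unit string to the node pinned at $-\cos\theta_k+i|\sin\theta_k|$. This point is one of $-z_k$ and $-\bar z_k$. For a lever, (5) becomes
$$\xi+\frac{3|d|^2}{2\cos\theta_k}\le\tau_k\eta.\tag{6}$$
So the string forces $\xi\le\tau_k\eta$, and it is satisfied when this inequality holds with margin $2|d|^2$.

We represent a real variable by a node with rest point $0$, whose *value* is $\xi/\sigma$. An anchor at $0$ and the node pinned at $e_K^2$ serve as variable nodes with the fixed values $0$ and $\omega$.

**Lemma 8** *There is an absolute constant $C$ with the following property. For each of the inequalities*
$$\text{(a) }\ \pm x_1\pm x_2\pm x_3\le0,\qquad\text{(b) }\ x_1\le\rho x_2,\qquad\text{(c) }\ \max(x_1,0)^2\le x_2,$$
*with any fixed signs in (a) and with repeated variables allowed, there is a gadget of bounded size such that:*

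1. *In every placement, the values satisfy the inequality.*
2. *Let $B\ge1$ and $\mu=CB^2\tau\le1$. If the variable nodes lie on the real axis, their values lie in $[-B,B]$, and the inequality holds with margin $\mu$, then the new nodes of the gadget can be placed.*

*Proof* The implied constants below do not depend on $C$, which we choose last.

(a) Join a node $J$ with rest point $3+4i$ to a node $J'$ with rest point $0$ by a string of length $5$. By (5) it forces $\xi_J+\eta_J\le\xi_{J'}+\eta_{J'}$. Add wires for
$$\pm\sigma x_1\le\xi_J,\qquad\pm\sigma x_2\le\eta_J,\qquad\xi_{J'}\le\mp\sigma x_3,\qquad\eta_{J'}\le0.$$
Together these imply (a).

For the second claim, choose the readings of $J$ and $J'$ so that the two sides of each wire inequality differ by $\sigma\mu/5$. The inequality between $J$ and $J'$ then also has margin $\sigma\mu/5$. All displacements are $O(B\sigma)$, so (5) and Lemma 7 require margins $O(B^2\sigma^2)$. Since $\sigma=O(\tau)$, our margins suffice for large $C$.

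(b) Take a lever $L$ of level $K-1$, with wires for $\sigma x_1\le\xi_L$ and $\eta_L\le\sigma x_2$. By (6) these imply (b). For the second claim put $\xi_L=\sigma(x_1+\mu/3)$ and $\eta_L=\sigma(x_2-\mu/3)$. Both wires and the lever have margin $\sigma\mu/3$, which suffices as in (a).

(c) Take nodes $J$ and $J'$ with rest points $0$ and $-i$, and write their displacements as $X+iY$ and $X'+iY'$. Use unit strings to tie $J$ to an anchor at $i$, to tie $J$ to $J'$, and to tie $J'$ to an anchor at $-1-i$. These strings say that
$$\begin{aligned}X^2+Y^2&\le2Y,\\(X-X')^2+(Y-Y')^2&\le2(Y'-Y),\\X'^2+Y'^2&\le-2X'.\end{aligned}\tag{7}$$
Add two levers of level $K$, with readings $\xi_1,\eta_1$ and $\xi_2,\eta_2$, and add wires for
$$\sigma x_1\le3X,\qquad4Y'\le\xi_2,\qquad\eta_2\le\xi_1,\qquad\eta_1\le\sigma x_2.$$

Put $y=\max(x_1,0)$ and $S=\sigma^2/9$, so that $\tau^2\sigma=4S$. The last line of (7) gives $X'\le0$. The first two lines then give $Y'\ge\max(X,0)^2\ge Sy^2$. The levers and wires give $4Y'\le\tau^2\sigma x_2=4Sx_2$. Hence $y^2\le x_2$.

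For the second claim let $t=\mu/10$, so that $y^2+10t\le x_2\le B$. Choose
$$X=\frac\sigma3\Bigl(y+\frac tB\Bigr),\qquad Y=\frac{X^2}2+St,\qquad Y'=X^2+2St,\qquad X'=-Y'^2,$$
$$\eta_1=\sigma(x_2-t),\quad\xi_1=\tau\sigma(x_2-2t),\quad\eta_2=\tau\sigma(x_2-3t),\quad\xi_2=\tau^2\sigma(x_2-4t).$$
We have $X^2\le S(y^2+3t)$, and therefore $0\le Y\le Y'\le S(x_2-5t)\le BS\le1$.

The last line of (7) holds because $Y'\le1$. After cancelling $X^2$, each of the other two lines has right side $2St$ and left side $O(B^2S^2)$. Since $t=CB^2\tau/10$ and $S=O(\tau)$, both hold for large $C$.

The second lever and the wire for $4Y'\le\xi_2$ have margin $\tau^2\sigma t$ and involve displacements $O(B\tau\sigma)$. The first lever and the other three wires have margin $\tau\sigma t$, because $1/B\ge\tau$, and involve displacements $O(B\sigma)$. In both cases the ratio of the margin to the squared displacement bound is $\Omega(t/(B^2\tau))=\Omega(C)$. So (6) and Lemma 7 apply when $C$ is large. □

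### 3.2 Reduction from ConvQuad

The gadgets need a positive margin, which a feasible system may not have. The next lemma allows us to relax the system slightly without changing the answer.

**Lemma 9** *There is a constant $c_1$ such that the following holds for every instance of ConvQuad of bit length $N\ge2$ and every $H\ge2^{2^{N^{c_1}}}$. If the instance is feasible, it has a solution with $|x|\le H$. If it is infeasible, then $\max_jf_j(x)\ge1/H$ for every $x$.*

*Proof* A nonempty set defined by rational quadratic inequalities of total length $N$ contains a point of norm at most $2^{2^{\mathrm{poly}(N)}}$ (Basu and Roy 2010). This is the first claim.

For the second, minimize $t$ subject to $t\ge0$ and $f_j(x)\le t$ for all $j$. A convex polynomial of degree at most two that is bounded below on a nonempty set defined by finitely many convex quadratic inequalities attains its infimum there (Luo and Zhang 1999). So the minimum $t^*$ exists, and $t^*>0$ by infeasibility.

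By quantifier elimination for one block of variables (Basu et al. 1996), the set $[t^*,\infty)$ of feasible values of $t$ is described by sign conditions on univariate integer polynomials whose coefficients have at most $2^{\mathrm{poly}(N)}$ bits. Its endpoint is a root of a nonzero polynomial among these. Cauchy's bound for nonzero roots now gives $t^*\ge2^{-2^{\mathrm{poly}(N)}}$. □

By symmetric Gaussian elimination we can write, in polynomial time,
$$f_j(x)=\sum_kb_{jk}\,\ell_{jk}(x)^2+\ell_j(x)+b_j,$$
where the $\ell_{jk}$ and $\ell_j$ are homogeneous rational linear forms, the $b_{jk}$ and $b_j$ are rational, and $b_{jk}\ge0$. With new variables $y_{jk}$, $t_{jk}$ and $v$, consider the system
$$\begin{gathered}\ell_{jk}(x)\le y_{jk},\qquad-\ell_{jk}(x)\le y_{jk},\qquad\max(y_{jk},0)^2\le t_{jk},\\ \sum_kb_{jk}t_{jk}+\ell_j(x)+\frac{27}{64}b_j\,\omega\le v,\qquad v\le\rho\,\omega.\end{gathered}\tag{8}$$

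Apart from those of types (b) and (c), these inequalities are linear and homogeneous in the variables and $\omega$, with rational coefficients. We *expand* each such inequality into inequalities of type (a) as follows.

Multiply it by a positive integer to obtain $\Lambda\le0$, where $\Lambda$ has integer coefficients. By doubling and adding, compute $\Lambda$ from $0$, $\pm\omega$ and the signed variables in $L=\mathrm{poly}(N)$ additions. For each addition, with operands $g'$ and $g''$, introduce a variable $g$ for its result and require $g'+g''-g\le0$. Finally require that the last result be at most $0$.

Each new variable is at least the partial sum that it represents, so the expansion implies $\Lambda\le0$. Conversely, suppose that $\Lambda\le-\delta$, and set $g=g'+g''+2^{-L}\delta$ at each step. The $h$th result exceeds its partial sum by at most $(2^h-1)2^{-L}\delta$. So all the new inequalities hold with margin $2^{-L}\delta$.

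Algorithm 1 gives the whole reduction, with $c_2\ge c_1$ a sufficiently large integer constant. It never computes $\rho$, $\tau$, $\sigma$ or $\omega$.

---

**Algorithm 1** Reduction from ConvQuad to exact TopolMax

1. Let $N$ be the input length and let $K=N^{c_2}+5$.
2. Build the string system of Lemma 6 for this $K$.
3. Form the system (8) and expand its rational linear inequalities.
4. Add a node for each variable and a gadget from Lemma 8 for each inequality.
5. Return the instance that Lemma 2 produces from the resulting string system.

---

**Theorem 2** *Exact TopolMax in the plane and ConvQuad reduce to each other in polynomial time. This remains true when TopolMax is restricted to small instances.*

*Proof* Exact TopolMax is a special case of ConvQuad. For the other direction, the string system in Algorithm 1 has polynomial size. By Lemma 2 it suffices to show that it has a placement if and only if the input is feasible.

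Let $H=2^{2^{N^{c_2}}}$. For large $c_2$, this number exceeds all the absolute constants and all the factors $2^{\mathrm{poly}(N)}$ below, none of which depends on $K$. By (4),
$$\rho\le H^{-16},\qquad2.3\le\omega\le2.4,\qquad\Bigl|\frac{27}{64}b_j\omega-b_j\Bigr|\le\frac\rho2.$$

Suppose that there is a placement. By the first part of Lemma 8, the values of the variable nodes satisfy (8). Hence $\ell_{jk}(x)^2\le t_{jk}$, and for every $j$
$$f_j(x)\le v+\rho/2\le3\rho<1/H.$$
By Lemma 9 the input is feasible.

Now suppose that the input is feasible, and take a solution with $|x|\le H$. Put
$$\delta=\rho/H^3,\qquad y_{jk}=|\ell_{jk}(x)|+\delta,\qquad t_{jk}=y_{jk}^2+\delta,\qquad v=2\rho.$$
Then
$$\sum_kb_{jk}t_{jk}+\ell_j(x)+\frac{27}{64}b_j\omega\le f_j(x)+2^{\mathrm{poly}(N)}H\delta+\frac\rho2\le\rho.$$
So every inequality of (8) holds with margin $\delta$. After the expansion, all margins are at least $\rho/H^4$, and all values have modulus at most $2^{\mathrm{poly}(N)}H^2\le H^3$. With $B=H^3$ we get
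$$CB^2\tau\le2CH^6\rho^2\le H^7\rho^2\le\rho/H^4\le1.$$

Give the nodes of Lemma 6 their unique placement, and put each variable node on the real axis at $\sigma/3$ times its value. The gadgets have disjoint sets of new nodes, so the second part of Lemma 8 completes the placement. □

### 3.3 PosSLP-hardness

The equations of an arithmetic circuit are not convex. We make them convex by storing every value as a unit vector $V$ and adding multiples of $|V|^2-1$.

**Lemma 10** *PosSLP reduces to ConvQuad.*

*Proof* After subtracting $1$ from the output, we must decide whether it is nonnegative. Represent each integer of the program as a quotient $x/y$ with $y>0$, starting from $1/1$ and using
$$\frac xy\cdot\frac{x'}{y'}=\frac{xx'}{yy'},\qquad\frac xy\pm\frac{x'}{y'}=\frac{(xy'\pm x'y)/2}{(yy'+0)/2}.$$
It therefore suffices to test whether a given value is nonnegative in a program that starts from $0$ and $1$ and uses the operations $xx'$ and $(x\pm x')/2$. All values of such a program lie in $[-1,1]$.

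The *code* of a value $x$ is the unit vector $u+iv=(1+ix)/(1-ix)$. It satisfies $u\ge0$ and $x=v/(1+u)$. Our unknowns come in blocks. The first two blocks are the codes of $0$ and $1$, which we fix by linear inequalities.

Consider an operation whose operands have codes $u+iv$ and $u'+iv'$. Introduce a block $T\in\mathbb R^4$ with the equations
$$T=(uu',\,uv',\,vu',\,vv').$$
Its correct value is a unit vector. The result of the operation is $U/D$, where $D=1+u+u'+T_1$, and where $U=T_4$ for a product and $U=\bigl(v+T_3\pm(v'+T_2)\bigr)/2$ otherwise. At the correct values $D\ge1$. Introduce a second block $\zeta\in\mathbb C$ for the code of the result, with the two real equations
$$(D-iU)\,\zeta=D+iU.$$

Thus each new block $V$ has a correct value $V^*$ of norm $1$ and at most four equations $R_h=0$. Each $R_h$ has degree at most two and bounded coefficients, is affine in $V$, and involves at most three earlier blocks. When the earlier blocks are correct, $\sum_hR_h^2\ge|V-V^*|^2$.

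Replace each equation by the two inequalities
$$\pm R_h+\frac18\bigl(|V|^2-1\bigr)+\Gamma\sum_{V'}\bigl(|V'|^2-1\bigr)\le0,\tag{9}$$
where $V'$ runs over the earlier blocks involved. If $Z$ denotes their concatenation, the quadratic part of $R_h$ is $O(|V||Z|+|Z|^2)$ in absolute value. So the left side of (9) is convex for a sufficiently large integer constant $\Gamma$.

The correct values satisfy (9). Conversely, if (9) holds and the earlier blocks are correct, then
$$\frac12|V-V^*|\le\max_h|R_h|\le\frac18\bigl(1-|V|^2\bigr)\le\frac14|V-V^*|,$$
so $V=V^*$. By induction the correct values are the only solution. Finally, add the inequality $v\ge0$ for the code of the value to be tested. The resulting system is feasible exactly when that value is nonnegative. □

Combining this lemma with Theorem 2 gives the following.

**Theorem 3** *Exact TopolMax in the plane is PosSLP-hard, even on small instances.*

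## 4 Concluding remarks

We have shown that unit links in the plane capture the full difficulty of convex quadratic feasibility. In particular, exact TopolMax in arbitrary dimension, with a separate rational range for each link and a separate rational budget for each robot, reduces to the planar problem with unit range and one budget.

We have not settled whether TopolMax is NP-hard, as Anari et al. (2016) conjectured. By Theorem 2, its decision version is NP-hard if and only if ConvQuad is. By Theorem 3, a polynomial-time algorithm for it would put PosSLP in P, and with it the sum-of-square-roots problem (Allender et al. 2009). Under the constructive radical conjecture used by Bürgisser and Jindal (2024), their result shows that such an algorithm would also imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

Our reduction does not cover TopolSum, because there the moves of the auxiliary robots enter the objective. It also uses many cycles, and it would be interesting to know the exact complexity of TopolMax when the prescribed topology is a tree.
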